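\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{assump}[teor]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teor]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\br}{\mathbf{b}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\title{\bf On the Spectrally Negative Bailout Dividend Problem\\
with Poissonian Payments and Fixed Costs:\\ a Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider an insurer whose surplus is a spectrally negative L\'evy process with finite mean. Dividends can be paid, at a fixed cost each, only at the arrival times of an independent Poisson process, and costly capital injections must keep the surplus non-negative. Moreno-Franco and P\'erez proved that a periodic $(b_1,b_2)$-barrier strategy, reflected at zero, is optimal. We give a short proof of their theorem, including the existence and uniqueness of the barriers. It uses one contraction and the classical two-sided exit identities, and it needs no regularity of the L\'evy measure.
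\end{abstract}

\section{Introduction}

In the bailout version of de Finetti's problem, the shareholders receive dividends and must cover every deficit. They maximize the expected net present value (NPV) of the dividends less the cost of the injected capital. For a spectrally negative L\'evy surplus with finite mean, Avram et al.\ \cite{APP} showed that it is optimal to reflect at zero and at an upper barrier. A fixed cost per dividend splits the upper barrier into a trigger level $b_2$ and a target level $b_1$; see Junca et al.\ \cite{JMP} and Wang et al.\ \cite{WWCW}.

Noba et al.\ \cite{NPYY} treated the same model with dividends restricted to Poisson times and no fixed cost. Avanzi et al.\ \cite{ALW} treated Poisson times and a fixed cost, without injections and for completely monotone L\'evy densities. Moreno-Franco and P\'erez \cite[Theorem 6.1]{MP} combined injections, Poisson times and a fixed cost, and proved that a periodic $(b_1,b_2)$-barrier strategy with reflection at zero is optimal. They assume a spectrally negative surplus with finite mean which has unbounded variation or an absolutely continuous L\'evy measure. Their proof develops fluctuation identities for the controlled process, computes the NPV of every barrier strategy, studies an implicit curve $b_1\mapsto b_2(b_1)$, and checks a variational inequality through estimates on scale functions.

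The purpose of this paper is to prove their theorem without these computations. We keep spectral negativity and the finite mean, and drop the remaining assumption. The argument has three steps.
\begin{enumerate}
\item[(1)] If the shareholders are indifferent between paying and waiting at $b_2$, then the $(b_1,b_2)$-strategy has the same NPV as the single barrier $b_2$ without fixed cost, because the two NPVs solve the same renewal equation. The derivative $u_{b_2}$ of this NPV is an expectation for the uncontrolled process.
\item[(2)] A contraction shows that the family $(u_b)_{b\ge0}$ has a largest member $u=u_{b_r^*}$, which decreases and crosses the level $1$ at $b_r^*$. Let $b>b_r^*$. To the right of $b_r^*$ we have $u_b\le u<1$. To the left, $u-u_b$ is a non-negative multiple of the increasing scale function, so $u_b$ decreases. Hence $u_b$ crosses the level $1$ at most once.
\item[(3)] The intermediate value theorem now gives $b_2$, and the crossing point gives $b_1$. Optimality follows by summing a one-period inequality over the Poisson times.
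\end{enumerate}

Several ingredients come from earlier work, although we prove them here. The conditions that select the barriers, the equality of NPVs in (1), and the idea of comparing with the optimal slope for zero fixed cost are from \cite{MP}, where they are handled by explicit calculation. The probabilistic formula for $u_b$ is due to Mata et al.\ \cite[Proposition 4.1]{MNP}, who follow the pathwise method of Noba \cite{N21}. The principle that differentiation turns reflection into absorption goes back to Karatzas and Shreve \cite{KS} and El Karoui and Karatzas \cite{EK}; see \cite{FS} for dividends. Stopping at Poisson times was studied by Dupuis and Wang \cite{DW}. Dynamic programming between dividend dates appears in Albrecher et al.\ \cite{ABT}. The work closest in method is Noba \cite{N26}, where one-period operators on concave functions replace It\^o's formula in the bailout problem without fixed cost. A fixed cost does not preserve concavity. Our contribution is the argument in (2), which takes its place, and the resulting short route to the theorem.

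Section \ref{form} states the problem. Section \ref{pre} lists the textbook facts that we use and studies the functions $u_b$. Section \ref{npv} relates them to the NPVs, Section \ref{select} selects the barriers, and Section \ref{verif} proves the main result, Theorem \ref{main}. Two routine proofs are in Appendices \ref{appA} and \ref{appB}. Appendix \ref{appC}, which the proof of Theorem \ref{main} does not use, recovers the explicit case distinction of \cite{MP}.

\section{Formulation of the problem}\label{form}

Let $X=\{X(t):t\ge0\}$ be a spectrally negative L\'evy process, that is, a L\'evy process with no positive jumps whose paths are not monotone. We write $\Pro_x$ and $\E_x$ when $X(0)=x$, and omit the index when $x=0$.

\begin{assump}\label{mean}
The mean of $X$ is finite, that is, $\E[X(1)]>-\infty$.
\end{assump}

\subsection{Dividends at Poisson times with a fixed transaction cost}

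Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process of rate $r>0$ independent of $X$, and let $(\mathcal H_t)$ be the usual filtration generated by both processes. Fix a discount rate $q>0$, a cost $\alpha>0$ per dividend payment and a cost $\beta>1$ per unit of injected capital. We put
\[
T_0:=0,\qquad T:=T_1,\qquad \rho:=\E[\e^{-qT}]=\frac{r}{q+r}<1 .
\]
A strategy $\pi$ consists of $\mathcal H_{T_n}$-measurable dividends $\ell_n\ge0$, $n\ge1$, and of a non-decreasing, right-continuous, adapted injection process $R$ with $R(0-)=0$.\footnote{In \cite{MP} the dividends are written as $\ell_n=\nu(T_n)$ with $\nu$ adapted and c\`agl\`ad. Omitting this path regularity only adds competitors. It also ensures that the class contains the barrier strategies, whose payments are discontinuous functions of the surplus.}
It is \emph{admissible}, written $\pi\in\A$, if for every $x\ge0$
\begin{equation}\label{adm}
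U(t):=X(t)-\sum_{n\ge1:\,T_n\le t}\ell_n+R(t)\ge0\ \text{ for all $t$, $\Pro_x$-a.s.,}
\qquad \E_x\bigg[\int_{[0,\infty)}\e^{-qt}\,\der R(t)\bigg]<\infty .
\end{equation}
Its expected NPV and the value function are, for $x\ge0$,
\[
v^\pi_\alpha(x):=\E_x\bigg[\sum_{n\ge1}\e^{-qT_n}\big(\ell_n-\alpha\uno_{\{\ell_n>0\}}\big)-\beta\int_{[0,\infty)}\e^{-qt}\,\der R(t)\bigg],
\qquad v_\alpha(x):=\sup_{\pi\in\A}v_\alpha^\pi(x).
\]

\subsection{Periodic-classical barrier strategies}

The reflection of $X$ at zero is $Y:=X+R^0$, where $R^0(t):=\sup_{s\le t}(-X(s))^+$. Let $\br=(b_1,b_2)$ with $0\le b_1<b_2$. Under the strategy $\pi^{0,\br}$, the surplus is reflected at zero between arrival times. If an arrival finds it at a level $y>b_2$, the dividend $y-b_1$ is paid, and otherwise nothing is paid. We denote the expected NPV of this strategy by $v_\alpha^{\br}$.

The same definition makes sense for $b_1=b_2=b\ge0$ and $\alpha=0$. The expected NPV is then written $v_0^b$.

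\section{Preliminaries}\label{pre}

Let $\tau_a^-:=\inf\{t>0:X(t)<a\}$ and $\tau_a^+:=\inf\{t>0:X(t)>a\}$, with $\inf\emptyset=\infty$ and $\e^{-\infty}=0$. Let $\psi(\theta):=\log\E[\e^{\theta X(1)}]$. For $p\ge0$, let $\Phi(p)$ be the largest root of $\psi=p$, and let $W^{(p)}$ be the $p$-scale function, whose Laplace transform is $1/(\psi(\theta)-p)$ for $\theta>\Phi(p)$. Put $Z^{(q)}(x):=1+q\int_0^xW^{(q)}(y)\,\der y$. We use three standard facts.

\begin{enumerate}
\item[(F1)] Scale functions are non-negative, continuous and strictly increasing on $[0,\infty)$. For $b>0$ and $x\in[0,b]$ we have \cite[Theorem 8.1]{Kyp}
\begin{align*}
\E_x\big[\e^{-q\tau_b^+};\tau_b^+<\tau_0^-\big]&=\frac{W^{(q)}(x)}{W^{(q)}(b)},\\
\E_x\big[\e^{-q\tau_0^-};\tau_0^-<\tau_b^+\big]&=Z^{(q)}(x)-Z^{(q)}(b)\frac{W^{(q)}(x)}{W^{(q)}(b)}.
\end{align*}
\item[(F2)] The variable $X(T)$, and hence each $X(T_n)$ with $n\ge1$, has a density \cite[Corollary 8.9]{Kyp}. Moreover, $I:=-\inf_{t\le T}X(t)$ satisfies $\Pro(x<I<y)>0$ whenever $0\le x<y$. Indeed, its law is $\frac{r}{\Phi(r)}\e^{\Phi(r)z}\,W_{\Phi(r)}(\der z)$, where $W_{\Phi(r)}(z)=\e^{-\Phi(r)z}W^{(r)}(z)$ is a scale function of an Esscher transform of $X$ \cite[Section 8.2]{Kyp}.
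\item[(F3)] The variable $S:=\sup_{t\le T}|X(t)-X(0)|$ is integrable. Indeed, $\E[S]\le\E[T+1]\,\E[\sup_{t\le1}|X(t)|]$, and the last factor is finite because $\E|X(1)|<\infty$ \cite[Theorem 25.18]{Sato}.
\end{enumerate}

For Borel functions $f$ and $g$ on $[0,\infty)$, with $f$ of at most linear growth and $g$ bounded, define
\begin{align*}
Pf(x)&:=\E_x\bigg[\e^{-qT}f(Y(T))-\beta\int_{[0,T]}\e^{-qt}\,\der R^0(t)\bigg],\\
Qg(x)&:=\E_x\Big[\beta\e^{-q\tau_0^-}\uno_{\{\tau_0^-\le T\}}+\e^{-qT}g(X(T))\uno_{\{T<\tau_0^-\}}\Big],\qquad x\ge0.
\end{align*}
Thus $Pf$ is the value of one period of reflection with terminal reward $f$. It is finite by (F3). Directly from the definition,
\begin{equation}\label{contr}
Qg-Qh\le\rho\,\sup\,(g-h)^+ ,
\end{equation}
so $Q$ preserves order and is a contraction for the uniform distance. Let $\K$ be the set of non-increasing functions from $[0,\infty)$ to $[0,\beta]$.

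\begin{lema}\label{PQ}
\begin{enumerate}
\item[(i)] If $f(x)=f(0)+\int_0^xg(y)\,\der y$ with $g$ bounded, then $Pf(x)=Pf(0)+\int_0^xQg(y)\,\der y$.
\item[(ii)] If $g\in\K$, then $Qg\in\K$, $Qg$ is strictly decreasing, and $Qg(\infty)=\rho\,g(\infty)$.
\end{enumerate}
\end{lema}

\begin{proof}
We work under $\Pro$ and realize the process started at $x$ as $x+X$. It first goes below zero at $\kappa_x:=\tau^-_{-x}$, which is non-decreasing in $x$. We have $\kappa_x\le T$ if $x<I$, and $\kappa_x>T$ if $x>I$. Also $Qg(x)=\E[G_x]$, where
\[
G_x:=\beta\e^{-q\kappa_x}\uno_{\{\kappa_x\le T\}}+\e^{-qT}g(x+X(T))\uno_{\{T<\kappa_x\}}.
\]

(i) Reflecting $x+X$ up to time $t$ requires the capital $(-\inf_{s\le t}X(s)-x)^+=\int_x^\infty\uno_{\{\kappa_y\le t\}}\,\der y$. The reflected process at time $T$ equals $X(T)+(x\vee I)$. Hence
\[
Pf(x)=\E\bigg[\e^{-qT}f\big(X(T)+(x\vee I)\big)-\beta\int_x^\infty\e^{-q\kappa_y}\uno_{\{\kappa_y\le T\}}\,\der y\bigg].
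\]
The expression in brackets is Lipschitz in $x$, with derivative $G_x$ almost everywhere. Fubini's theorem gives the claim.

(ii) Clearly $0\le G_x\le\beta$. Let $x<y$. If $\kappa_y\le T$, then $G_x\ge G_y$ because $\kappa_x\le\kappa_y$. If $T<\kappa_x$, then $G_x\ge G_y$ because $g$ is non-increasing. In the remaining case $\kappa_x\le T<\kappa_y$ we have
\[
G_x=\beta\e^{-q\kappa_x}\ge\beta\e^{-qT}\ge G_y .
\]
This case has positive probability by (F2), and $\kappa_x\ne T$ a.s.\ by independence. So $Qg(x)>Qg(y)$. Finally, $G_x\to\e^{-qT}g(\infty)$ boundedly as $x\to\infty$.
\end{proof}

\subsection{Marginal values without transaction costs}

For $b\ge0$, let $\sigma_b:=\inf\{T_n:n\ge1,\ X(T_n)>b\}$ and
\begin{equation}\label{ub}
u_b(x):=\E_x\Big[\beta\e^{-q\tau_0^-}\uno_{\{\tau_0^-\le\sigma_b\}}+\e^{-q\sigma_b}\uno_{\{\sigma_b<\tau_0^-\}}\Big]\in[0,\beta],\qquad x\ge0.
\end{equation}
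We shall see that $u_b$ is the derivative of $v_0^b$: an extra unit of surplus either saves an injection or is paid out, whichever comes first. We write
\[
Q_bg:=Q\big(g\uno_{[0,b]}+\uno_{(b,\infty)}\big).
\]
The next lemma collects direct consequences of \eqref{ub}. It is proved in Appendix \ref{appA}.

\begin{lema}\label{basic}
Let $b\ge0$.
\begin{enumerate}
\item[(i)] The function $u_b$ is the only bounded solution of $g=Q_bg$. If $g$ is bounded and $g\ge Q_bg$, then $g\ge u_b$.
\item[(ii)] For $x,h\ge0$ we have $u_{b+h}(x+h)\le u_b(x)$.
\item[(iii)] If $b>0$, then $u_b=\beta Z^{(q)}-c_bW^{(q)}$ on $[0,b]$ for a constant $c_b$. In particular, the restriction of $u_b$ to $[0,b]$ is continuous.
\item[(iv)] For each $x\ge0$, the map $b\mapsto u_b(x)$ is continuous and tends to $\beta\E_x[\e^{-q\tau_0^-}]$ as $b\to\infty$.
\end{enumerate}
\end{lema}

\begin{lema}\label{top}
There is $b_r^*\in[0,\infty)$ such that $u:=u_{b_r^*}$ is strictly decreasing,
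\[
u>1\ \text{ on }[0,b_r^*),\qquad u<1\ \text{ on }(b_r^*,\infty),\qquad\text{and}\qquad u_b\le u\ \text{ for all }b\ge0 .
\]
\end{lema}

\begin{proof}
The set $\K$ is complete for the uniform distance. By Lemma \ref{PQ}(ii) and \eqref{contr}, the map $g\mapsto Q(g\vee1)$ is a contraction of $\K$. Its fixed point $u$ is strictly decreasing and satisfies $u(\infty)=\rho\,(u(\infty)\vee1)$, which forces $u(\infty)<1$. So $b_r^*:=\inf\{x\ge0:u(x)\le1\}$ is finite, and the first two inequalities hold.

For every $b$ we have $u\vee1\ge u\uno_{[0,b]}+\uno_{(b,\infty)}$. Thus $u\ge Q_bu$, and $u\ge u_b$ by Lemma \ref{basic}(i). For $b=b_r^*$ the two functions differ at one point at most. Since $X(T)$ has no atoms, $u=Q_{b_r^*}u$, and therefore $u=u_{b_r^*}$.
\end{proof}

\section{Expression of the expected NPV $v_\alpha^{\br}$}\label{npv}

The effect of an arrival under $\pi^{0,\br}$ is described by the operator
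\[
M_\alpha^{\br}w(y):=\begin{cases}w(y)&\text{if }0\le y\le b_2,\\ w(b_1)+y-b_1-\alpha&\text{if }y>b_2.\end{cases}
\]
For $b_1=b_2=b$ and $\alpha=0$ it becomes $M_0^bw(y):=w(y\wedge b)+(y-b)^+$. The following result is proved in Appendix \ref{appB}.

\begin{prop}\label{renew}
\begin{enumerate}
\item[(i)] For $0\le b_1\le b_2$ and $\alpha\ge0$, the strategy $\pi^{0,\br}$ is admissible, and $v_\alpha^{\br}$ is the only locally bounded Borel solution of $w=PM_\alpha^{\br}w$ on $[0,\infty)$.
\item[(ii)] For $b,x\ge0$ we have $v_0^b(x)=v_0^b(0)+\int_0^xu_b(y)\,\der y$.
\end{enumerate}
\end{prop}

\subsection{Smoothness condition}

The first condition imposed on $\br$ in \cite{MP} is indifference between paying and waiting at $b_2$:
\begin{equation}\label{C1}
v_\alpha^{\br}(b_2)=v_\alpha^{\br}(b_1)+b_2-b_1-\alpha .
\end{equation}

\begin{lema}\label{fit}
A pair $0\le b_1<b_2$ satisfies \eqref{C1} if and only if
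\begin{equation}\label{area}
\int_{b_1}^{b_2}\big(1-u_{b_2}(y)\big)\,\der y=\alpha .
\end{equation}
In that case $v_\alpha^{\br}=v_0^{b_2}$, and this function is continuously differentiable on $[0,b_2]$ with derivative $u_{b_2}$.
\end{lema}

\begin{proof}
Consider the relation $w(b_2)=w(b_1)+b_2-b_1-\alpha$. For $w=v_\alpha^{\br}$ it is \eqref{C1}. For $w=v_0^{b_2}$ it is \eqref{area}, by Proposition \ref{renew}(ii). Whenever it holds, $M_\alpha^{\br}w=M_0^{b_2}w$. So if one of the two functions satisfies it, that function also solves the equation of the other, and they coincide by Proposition \ref{renew}(i). The last claim follows from Lemma \ref{basic}(iii).
\end{proof}

\section{Selection of a candidate optimal strategy}\label{select}

Among the pairs that satisfy \eqref{C1}, we look for one such that
\begin{equation}\label{C2}
v_\alpha^{\br\,\prime}(b_1)=1\quad\text{if }b_1>0,\qquad\qquad v_\alpha^{\br\,\prime}(0+)\le1\quad\text{if }b_1=0 .
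\end{equation}
Both the existence and the optimality of such a pair rest on the next lemma.

\begin{lema}\label{cross}
\begin{enumerate}
\item[(i)] If $0<b\le b_r^*$, then $u_b\ge1$ on $[0,b]$.
\item[(ii)] If $b>b_r^*$, there is $a(b)\in[0,b_r^*]$ such that $u_b>1$ on $[0,a(b))$ and $u_b<1$ on $(a(b),\infty)$.
\end{enumerate}
\end{lema}

\begin{proof}
(i) For $0\le x<b$, Lemmas \ref{basic}(ii) and \ref{top} give $u_b(x)\ge u(x+b_r^*-b)>1$. The case $x=b$ follows by continuity.

(ii) On $(b_r^*,\infty)$ we have $u_b\le u<1$, which settles the case $b_r^*=0$. If $b_r^*>0$, then Lemma \ref{basic}(iii) gives
\[
u_b=u-(c_b-c_{b_r^*})\,W^{(q)}\qquad\text{on }[0,b_r^*].
\]
Here $c_b-c_{b_r^*}\ge0$, because $u_b\le u$. Since $u$ is strictly decreasing and $W^{(q)}$ is increasing, $u_b$ is strictly decreasing on $[0,b_r^*]$. Take $a(b):=\inf\{x\ge0:u_b(x)\le1\}$.
\end{proof}

\subsection{The candidate optimal strategy}

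Define
\[
\Gamma(b):=\int_0^b\big(1-u_b(y)\big)^+\,\der y,\qquad b\ge0.
\]
By Lemma \ref{cross}, $\Gamma(b)=0$ for $b\le b_r^*$, and $\Gamma(b)=\int_{a(b)}^b(1-u_b(y))\,\der y$ for $b>b_r^*$.

\begin{lema}\label{cand}
A pair $0\le b_1<b_2$ satisfies \eqref{C1} and \eqref{C2} if and only if
\begin{equation}\label{choice}
b_2>b_r^*,\qquad \Gamma(b_2)=\alpha,\qquad b_1=a(b_2).
\end{equation}
At least one such pair exists.
\end{lema}

\begin{proof}
By Lemma \ref{fit}, conditions \eqref{C1} and \eqref{C2} together say that \eqref{area} holds and that $u_{b_2}(b_1)\le1$, with equality if $b_1>0$. By Lemma \ref{cross}(i), \eqref{area} forces $b_2>b_r^*$. For such $b_2$, Lemma \ref{cross}(ii) and the continuity of $u_{b_2}$ on $[0,b_2]$ show that the condition on $u_{b_2}(b_1)$ holds exactly when $b_1=a(b_2)$. Then \eqref{area} reads $\Gamma(b_2)=\alpha$. This proves the equivalence.

By Lemma \ref{basic}(iv) and bounded convergence, $\Gamma$ is continuous. Since $\E_y[\e^{-q\tau_0^-}]\to0$ as $y\to\infty$, Fatou's lemma gives
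\[
\liminf_{b\to\infty}\Gamma(b)\ge\int_0^\infty\big(1-\beta\E_y[\e^{-q\tau_0^-}]\big)^+\,\der y=\infty .
\]
As $\Gamma(b_r^*)=0$, some $b_2>b_r^*$ satisfies $\Gamma(b_2)=\alpha$, and then $a(b_2)\le b_r^*<b_2$.
\end{proof}

\begin{rem}
Conditions \eqref{C1} and \eqref{C2} describe the candidate of \cite[Remark 5.4]{MP}. There the alternative between $b_1>0$ and $b_1=0$ is written in terms of scale functions. We recover that form in Appendix \ref{appC}.
\end{rem}

\section{Verification of optimality}\label{verif}

\begin{teor}\label{main}
Let $X$ be a spectrally negative L\'evy process with finite mean, and let $q,r,\alpha>0$ and $\beta>1$. Exactly one pair $\br^*=(b_1^*,b_2^*)$ with $0\le b_1^*<b_2^*$ satisfies \eqref{C1} and \eqref{C2}. The strategy $\pi^{0,\br^*}$ is optimal, and
\[
v_\alpha=v_\alpha^{\br^*}=v_0^{b_2^*}\qquad\text{on }[0,\infty).
\]
\end{teor}

We use a discrete-time verification lemma, which is proved after the theorem.

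\begin{lema}[Verification lemma]\label{ver}
Let $w$ and $f$ be non-decreasing, $\beta$-Lipschitz functions on $[0,\infty)$ such that $w=Pf$ and
\begin{equation}\label{bell}
f(y)\ge w(y-l)+l-\alpha\uno_{\{l>0\}}\qquad\text{for }0\le l\le y .
\end{equation}
Then $v_\alpha^\pi\le w$ for every $\pi\in\A$.
\end{lema}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\br$ be any pair satisfying \eqref{C1} and \eqref{C2}. One exists by Lemma \ref{cand}. Put $w:=v_\alpha^{\br}$, which equals $v_0^{b_2}$ by Lemma \ref{fit}, and $f:=M_0^{b_2}w$. By Proposition \ref{renew}, $w=Pf$, and both functions are non-decreasing and $\beta$-Lipschitz.

Let $\varphi(y):=w(y)-y$, so that $\varphi'=u_{b_2}-1$ almost everywhere. Since $b_1=a(b_2)$, Lemma \ref{cross}(ii) shows that $\varphi$ is strictly increasing on $[0,b_1]$ and strictly decreasing on $[b_1,\infty)$. By \eqref{C1}, $\varphi(b_2)=\max\varphi-\alpha$. As $f(y)-y=\varphi(y\wedge b_2)$, inequality \eqref{bell} amounts to
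\[
\varphi(y\wedge b_2)\ge\varphi(y)\qquad\text{and}\qquad\varphi(y\wedge b_2)\ge\varphi(z)-\alpha\quad\text{for }0\le z<y .
\]
The first inequality holds because $\varphi$ decreases beyond $b_2$. The second holds for $y\le b_1$ because $\varphi$ increases on $[0,b_1]$. It holds for $y>b_1$ because then $\varphi(y\wedge b_2)\ge\varphi(b_2)=\max\varphi-\alpha$.

Lemma \ref{ver} gives $v_\alpha\le w$. Since $w$ is the NPV of the admissible strategy $\pi^{0,\br}$, this strategy is optimal and $v_\alpha=w$.

In particular, $\varphi(y)=v_\alpha(y)-y$ does not depend on the chosen pair. The level $b_1$ is its only maximizer, and $b_2$ is the only point to the right of $b_1$ where $\varphi=\max\varphi-\alpha$. So the pair is unique.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ver}]
Fix $\pi\in\A$ and $x\ge0$. Let $U_0:=x$. For $n\ge1$, let $U_n:=U(T_n)$ and $V_n:=U_n+\ell_n$ be the surplus after and before the $n$th dividend. Since $0\le U_n\le V_n\le|X(T_n)|+R(T_n)$, the variables $\e^{-qT_n}V_n$ are integrable by (F3) and \eqref{adm}. So all expectations below are finite.

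We first show that reflection is the best way to inject during one period. On $[0,T]$ we have $X+R\ge0$, and $R$ is non-negative and non-decreasing. Hence $D:=R-R^0\ge0$ on $[0,T]$, and integration by parts gives
\[
\int_{[0,T]}\e^{-qt}\,\der D(t)=\e^{-qT}D(T)+q\int_0^T\e^{-qt}D(t)\,\der t\ge\e^{-qT}D(T).
\]
Moreover $V_1=Y(T)+D(T)$, so $f(V_1)\le f(Y(T))+\beta D(T)$. Therefore, path by path,
\[
\e^{-qT}f(V_1)-\beta\int_{[0,T]}\e^{-qt}\,\der R(t)\le\e^{-qT}f(Y(T))-\beta\int_{[0,T]}\e^{-qt}\,\der R^0(t).
\]
The right-hand side has expectation $Pf(x)=w(x)$.

For $n\ge2$, apply the same pathwise inequality on $[0,T_n-T_{n-1}]$ to the path $U_{n-1}+X(T_{n-1}+\cdot)-X(T_{n-1})$ and the injections $R(T_{n-1}+\cdot)-R(T_{n-1})$. Given $\mathcal H_{T_{n-1}}$, this path and $T_n-T_{n-1}$ have the law of $(X,T)$ under $\Pro_{U_{n-1}}$. With $J_1:=[0,T_1]$ and $J_n:=(T_{n-1},T_n]$ for $n\ge2$, we obtain
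\[
\E_x\bigg[\e^{-qT_n}f(V_n)-\beta\int_{J_n}\e^{-qt}\,\der R(t)\bigg]\le\E_x\big[\e^{-qT_{n-1}}w(U_{n-1})\big],\qquad n\ge1.
\]
By \eqref{bell}, $f(V_n)\ge w(U_n)+\ell_n-\alpha\uno_{\{\ell_n>0\}}$. Summing over $n\le N$ and using $w(U_N)\ge w(0)$, we get
\[
\E_x\bigg[\sum_{n=1}^N\e^{-qT_n}\big(\ell_n-\alpha\uno_{\{\ell_n>0\}}\big)-\beta\int_{[0,T_N]}\e^{-qt}\,\der R(t)\bigg]+\rho^Nw(0)\le w(x).
\]
Let $N\to\infty$, and apply monotone convergence separately to the dividends, the fixed costs and the injections. The last two have finite limits, so $v_\alpha^\pi(x)\le w(x)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{basic}}\label{appA}

(i) The payoff in \eqref{ub} is $\beta\e^{-q\tau_0^-}$ on $\{\tau_0^-\le T\}$, and $\e^{-qT}$ on $\{T<\tau_0^-,\,X(T)>b\}$. On $\{T<\tau_0^-,\,X(T)\le b\}$, its conditional expectation given $\mathcal H_T$ is $\e^{-qT}u_b(X(T))$. Thus $u_b=Q_bu_b$. If $g\ge Q_bg$, then \eqref{contr} gives
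\[
u_b-g\le Q_bu_b-Q_bg\le\rho\sup\,(u_b-g)^+ ,
\]
so $u_b\le g$. If $g=Q_bg$, the roles of $g$ and $u_b$ can be exchanged.

(ii) Raising both the path and the barrier by $h$ leaves the time of the first observation above the barrier unchanged, and can only delay $\tau_0^-$. For fixed $\sigma_b$, the payoff in \eqref{ub} is a non-increasing function of $\tau_0^-$, because $\beta\ge1$.

(iii) Start from $x\in[0,b]$. As there are no positive jumps, $X(\tau_b^+)=b$ and $\sigma_b>\tau_b^+$ on $\{\tau_b^+<\infty\}$. The strong Markov property gives
\[
u_b(x)=\beta\,\E_x\big[\e^{-q\tau_0^-};\tau_0^-<\tau_b^+\big]+u_b(b)\,\E_x\big[\e^{-q\tau_b^+};\tau_b^+<\tau_0^-\big].
\]
By (F1), the claim holds with $c_b=(\beta Z^{(q)}(b)-u_b(b))/W^{(q)}(b)$.

(iv) By (F2), almost surely $X(T_n)\neq b$ for all $n\ge1$. On this event, as $b'\to b$, we have $\sigma_{b'}=\sigma_b$ eventually if $\sigma_b<\infty$, and $\sigma_{b'}\to\infty$ otherwise. Also $\sigma_b\to\infty$ as $b\to\infty$. Both claims follow by bounded convergence in \eqref{ub}.\qed

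\section{Proof of Proposition \ref{renew}}\label{appB}

(i) Under $\pi^{0,\br}$ and $\Pro_x$, each period starts from a level in $[0,x\vee b_2]$. Let $S_n$ be the supremum of $|X(t)-X(T_{n-1})|$ over $[T_{n-1},T_n]$. It is a copy of $S$ independent of $T_{n-1}$. In the $n$th period the injections total at most $S_n$, and the dividend is at most $(x\vee b_2)+2S_n$. Since $\E[S]<\infty$ and $\sum_{n\ge1}\E[\e^{-qT_{n-1}}]=1/(1-\rho)$, the strategy is admissible and $v_\alpha^{\br}$ is locally bounded. The Markov property at $T$ gives $v_\alpha^{\br}=PM_\alpha^{\br}v_\alpha^{\br}$.

Let $w$ and $\tilde w$ be two locally bounded solutions, and put $m:=\sup_{[0,b_2]}|w-\tilde w|$. Then $|M_\alpha^{\br}w-M_\alpha^{\br}\tilde w|\le m$ on $[0,\infty)$, so $|w-\tilde w|\le\rho m$ on $[0,\infty)$. Hence $m=0$ and $w=\tilde w$.

(ii) For a constant $k$, let $w(x):=k+\int_0^xu_b(y)\,\der y$. Then $M_0^bw$ is a primitive of $u_b\uno_{[0,b]}+\uno_{(b,\infty)}$. By Lemmas \ref{PQ}(i) and \ref{basic}(i), $PM_0^bw$ is a primitive of $Q_bu_b=u_b$. So $w-PM_0^bw$ is constant. This constant is an affine function of $k$ with slope $1-\rho\ne0$, and hence vanishes for some $k$. For that $k$, part (i) gives $w=v_0^b$.\qed

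\section{The candidate in terms of scale functions}\label{appC}

We check that the explicit rule of \cite[Remark 5.4]{MP} is well defined and gives the pair of Theorem \ref{main}. Put $\theta:=\Phi(q+r)$ and $\zeta(b):=r\int_0^\infty\e^{-\theta z}W^{(q)}(b+z)\,\der z$, so that $\zeta'=\theta\zeta-rW^{(q)}>0$. For $b>0$ let
\[
g_1(b):=q\beta+\frac{r\,[\beta Z^{(q)}(b)-1]}{\zeta(b)},\qquad H(b):=Z^{(q)}(b)-qW^{(q)}(b)\frac{\zeta(b)}{\zeta'(b)} .
\]
Let $b^0$ be the level for which $(0,b^0)$ satisfies \eqref{C1}. The rule selects $(0,b^0)$ if $X$ has bounded variation and
\begin{equation}\label{test}
\beta H(0+)\le1\qquad\text{or}\qquad\beta-1\le W^{(q)}(0)\,g_1(b^0)/\theta .
\end{equation}
Otherwise it selects the pair with $b_1>0$ that satisfies \eqref{C1} and $v_\alpha^{\br\,\prime}(b_1)=1$.

First, $b^0$ exists and is unique. By Lemma \ref{fit}, it must solve $\Delta(b):=\int_0^b(1-u_b(y))\,\der y=\alpha$. The function $\Delta$ is continuous and non-positive on $[0,b_r^*]$, and $\Delta(b)\ge\Gamma(b)-\beta b_r^*\to\infty$. If $b_r^*\le b<b'$, then $u_b<1$ on $(b,b']$. So $u_b=Q_bu_b\ge Q_{b'}u_b$, and $u_b\ge u_{b'}$ by Lemma \ref{basic}(i). Hence $\Delta$ is strictly increasing on $[b_r^*,\infty)$, which proves the claim. By the uniqueness in Theorem \ref{main},
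\begin{equation}\label{zero}
b_1^*=0\quad\Longleftrightarrow\quad u_{b^0}(0)=\beta-c_{b^0}W^{(q)}(0)\le1 .
\end{equation}

To make $c_b$ explicit we quote two facts from \cite{NPYY} on the problem without fixed cost. The function $H$ is strictly decreasing, and by Lemma 3.1 there,
\[
v_0^b(x)=-\frac{g_1(b)}{q\theta}\,Z^{(q)}(x)+\beta\bigg[\int_0^xZ^{(q)}(y)\,\der y+\frac{\E[X(1)]}{q}\bigg],\qquad 0\le x\le b .
\]
(That lemma also covers $x>b$, so it gives $v_\alpha=v_0^{b_2^*}$ in closed form.) Differentiation yields $c_b=g_1(b)/\theta$. Thus the condition in \eqref{zero} is the second inequality in \eqref{test}. It fails when $X$ has unbounded variation, since then $W^{(q)}(0)=0$ \cite[Lemma 8.6]{Kyp}.

It remains to see that the first inequality in \eqref{test} also implies $b_1^*=0$. Substituting $c_b$ in Lemma \ref{basic}(iii), we find
\[
u_b(b)-1=\frac{\zeta'(b)}{\theta\,\zeta(b)}\,\big[\beta H(b)-1\big],\qquad b>0 .
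\]
If $\beta H(0+)\le1$, this is negative for every $b>0$. Then $b_r^*=0$ by Lemma \ref{cross}(i), and $b_1^*=a(b_2^*)=0$. So the rule selects $\br^*$ in every case.

\end{document}
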